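# Multi-label conformal prediction with label interactions in almost constant time per label set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label Powerset conformal prediction returns all label sets whose non-conformity score is below a threshold. For $c$ labels and a score that penalizes pairs of labels, Najjar, Berthou and Vorobieva construct the $N$ conforming sets from $O(cN)$ candidates, provided that no two predicted labels are penalized together. We show that the factor $c$ is unnecessary. For every $\varepsilon>0$, the prediction set can be computed exactly in expected time $O(c^{K}+c^{\varepsilon}N)$, where $K$ depends only on $\varepsilon$. We also remove the assumption on the predicted labels: if deleting $\tau$ of them resolves their conflicts, only the first term changes, by a factor $2^\tau$. The proof rests on a structural property of set families, which lets us apply a recent triangle listing algorithm only where its cost is paid for by label sets already found. As a consequence, the independent sets of any $n$-vertex graph can be listed in amortized time $O(n^\varepsilon)$ after polynomial preprocessing.

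**Keywords:** Multi-label Classification · Inductive Conformal Prediction · Label Powerset · Output-sensitive Enumeration · Triangle Listing

## 1 Introduction

A multi-label classifier assigns to each input a subset of $c$ possible labels. Conformal prediction [15] replaces this single answer by a collection of label sets that contains the true one with prescribed probability. In the Label Powerset approach, each label set receives its own non-conformity score, which may express dependencies between labels. For example, Papadopoulos [14] penalizes pairs of labels that never occur together in the training data. Since there are $2^c$ label sets, the computational question is how closely the running time can follow the number $N$ of sets actually returned.

Maltoudoglou et al. [10] treat scores without interactions. Ledaguenel, Capelli and Lagniez [9] use the flashlight method and obtain, among other results, linear delay for such scores. For pairwise penalties, Najjar, Berthou and Vorobieva [12] give a tree search called PBECP. Their main guarantee is that it generates $O(cN)$ vectors when the labels predicted by the classifier carry no penalty among themselves.

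The problem contains that of listing all independent sets, or all cliques, of an $n$-vertex graph. There, backtracking takes $O(n)$ time per solution. Kurita et al. [8] list independent sets in amortized time proportional to the clique number, which may still be of order $n$. Dalirrooyfard et al. [5] use matrix multiplication to list cliques of a fixed size from smaller ones. After the subcubic algorithm of Alman and Vassilevska Williams [1] for weighted triangle problems, Bringmann and Gorbachev [2] showed how to list the $t$ cliques of a fixed size $j$ in time $\tilde O(n^{(1-\varepsilon_0)j}+t)$, for a constant $\varepsilon_0>0$. The first term grows with $j$, whereas conforming label sets may have any size.

This work lowers the cost per label set to $c^\varepsilon$, with an additive polynomial that does not depend on the sizes of the sets. To our knowledge, such a bound is new even for independent sets. Section 2 states the result. Section 3 contains the main new idea, an algorithm (LPE) that passes from the conforming sets of one size to those of the next. Section 4 builds the full algorithm (SPCP) on it, and Section 5 gives consequences and limits.

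## 2 Problem Statement

### 2.1 Preliminaries

Let $c\ge2$ and $[c]=\{1,\dots,c\}$. Logarithms are in base 2, and $\tilde O$ hides polylogarithmic factors. The input consists of the classifier's output $\hat y\in[0,1]^c$, real penalties $\mu_{i,j}=\mu_{j,i}\ge0$, an increasing function $\varphi$ and a calibrated threshold $q$. As in [12], the score and the prediction set are

$$s(y)=\sum_{i=1}^c\varphi(|\hat y_i-y_i|)+\sum_{1\le i\le j\le c}\mu_{i,j}y_iy_j,\qquad C=\{y\in\{0,1\}^c: s(y)\le q\}.\tag{1}$$

The elements of $C$ are called *conforming*, and $N=|C|$. We compute $C$ exactly, so its coverage guarantee is unaffected.

Number the labels so that $\hat y_1\ge\dots\ge\hat y_c$. Let $l_0$ be the number of coordinates above $1/2$. Let $l_1$ be the largest $l\in\{0,\dots,l_0\}$ such that $\mu_{i,j}=0$ for all $i,j\le l$. The result we improve is [12, Proposition 16]:

$$\text{if } l_1=l_0,\text{ then PBECP generates at most }(c-l_0+3)N+1\text{ vectors.}\tag{2}$$

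### 2.2 Main Contribution and Computational Setting

We identify a binary vector with its set $Y$ of labels. Then

$$s(Y)=s(\emptyset)+\sum_{i\in Y}a_i+\sum_{i,j\in Y,\ i<j}\mu_{i,j},\qquad a_i=\varphi(1-\hat y_i)-\varphi(\hat y_i)+\mu_{i,i}.\tag{3}$$

**Definition 1.** *Let $P=\{i:a_i<0\}$ and $V=[c]\setminus P$. The conflict number $\tau$ is the least size of a set $Z\subseteq P$ such that $\mu_{i,j}=0$ for all distinct $i,j\in P\setminus Z$.*

*Remark 1.* We have $P\subseteq[l_0]$, and $Z=P\setminus[l_1]$ is a valid choice. Hence $\tau\le l_0-l_1$, and $\tau=0$ under the hypothesis of (2). Moreover, by (3), deleting a label of $V$ from a conforming set leaves it conforming.

We count all operations, and not only generated vectors. We use a random access machine whose words hold memory addresses, and which adds, subtracts and compares real numbers at unit cost. The values $\varphi(\hat y_i)$ and $\varphi(1-\hat y_i)$ are given.

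The output has one entry for each conforming set. An entry either lists its labels, or points to an earlier entry and names one coordinate to flip. A traversal expands all entries into lists of labels, in additional time proportional to the length of the expanded output.

Given an integer parameter $k$, the notation $O^*$ hides a factor $2^{O(k)}(\log 2c)^{O(1)}$, with absolute constants.

**Theorem 1.** *There is an absolute constant $\beta>0$ with the following property. For every integer $k\ge2$ and every input, $C$ can be computed by a randomized algorithm that is always correct and has expected running time*

$$O^*\!\left(2^{\tau}(l_0+1)\,c^{k}+c^{1/k^{\beta}}N\right).$$

**Corollary 1.** *If $l_1=l_0$, or more generally if $\tau=0$, then $C$ can be computed exactly in each of the following expected times:*

1. *$\tilde O\big((l_0+1)c^2+c^{1-\eta}N\big)$, for an absolute constant $\eta>0$;*
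2. *$O(c^{K}+c^\varepsilon N)$, for any fixed $\varepsilon\in(0,1)$, with $K=(2/\varepsilon)^{O(1)}$;*
3. *$c^{O(\log\log c)}+c^{o(1)}N$.*

*Proof.* Take $k=2$, $k=\lceil(2/\varepsilon)^{1/\beta}\rceil$ and $k=2+\lceil\log\log c\rceil$, respectively. □

Since the output has $N$ entries, the term $c^\varepsilon N$ is optimal up to the arbitrarily small exponent $\varepsilon$.

## 3 Link Peeling Extension (LPE): Passing from one size of label sets to the next

### 3.1 Listing triangles of small weight

We use one external result, with $\gamma=3/4609$.

**Proposition 1 (Bringmann and Gorbachev [2, Theorem 1.3]).** *All $t$ triangles of an $n$-vertex graph can be listed deterministically in time $\tilde O(n^{3-\gamma}+t)$.*

We need a version with real weights. Its proof adapts known ideas: Fredman's rearrangement of comparisons [6], Matoušek's bucketing [11], and random pivots as in Chan, Vassilevska Williams and Xu [3]. Related reductions appear in [2, Appendix D]. From now on, $\delta=\gamma/8$.

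**Proposition 2.** *Given a real $n\times n$ matrix $M$ and a real number $\Delta$, all $t$ triples $(u,j,v)$ with $M_{uj}+M_{jv}+M_{vu}\le\Delta$ can be listed, without error, in expected time $\tilde O(n^{3-\delta}+t)$.*

*Proof.* Call $j$ *good* for $(u,v)$ if $(u,j,v)$ satisfies the inequality. Put $\sigma_{uv}(j)=M_{uj}+M_{jv}$ and $b=\lceil n^\delta\rceil$.

Draw $b$ independent uniform indices from $[n]$. The *pivot* of $(u,v)$ is a drawn index minimizing $\sigma_{uv}$ among the drawn indices that are not good for $(u,v)$. If the pivot is $\pi$, let $J_{uv}=\{j:\sigma_{uv}(j)<\sigma_{uv}(\pi)\}$. If there is no pivot, let $J_{uv}=[n]$. In both cases $J_{uv}$ contains all good indices.

Order the indices that are not good by increasing $\sigma_{uv}$. The $i$-th one belongs to $J_{uv}$ only if none of the first $i$ was drawn, which has probability at most $e^{-ib/n}$. Summing over $i$ and $(u,v)$ gives

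$$\mathbb E\sum_{u,v}|J_{uv}|\le t+n^3/b.\tag{4}$$

For pairs without a pivot, test every $j$. By (4), this is within the claimed time.

For a drawn index $\pi$ and any $j$, the inequality $\sigma_{uv}(j)<\sigma_{uv}(\pi)$ is equivalent to

$$M_{uj}-M_{u\pi}<M_{\pi v}-M_{jv}.\tag{5}$$

Sort the $n$ left-hand sides and $n$ right-hand sides together, putting right-hand sides first in case of ties. Cut the sorted list into at most $b^2$ consecutive blocks of at most $\lceil2n/b^2\rceil$ elements. Let $\rho_{\pi j}(u)$ and $\rho'_{\pi j}(v)$ be the block numbers of the two sides. Then

$$\rho_{\pi j}(u)<\rho'_{\pi j}(v)\ \Longrightarrow\ (5)\ \Longrightarrow\ \rho_{\pi j}(u)\le\rho'_{\pi j}(v).$$

For each $\pi$, build a tripartite graph on $[n]$, $[n]\times[b^2]$ and $[n]$. Join $u$ to $(j,\rho_{\pi j}(u))$ for all $j$. Join $(j,i)$ to $v$ when $i\le\rho'_{\pi j}(v)$. Join $u$ to $v$ when the pivot of $(u,v)$ is $\pi$.

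The triangles of this graph correspond bijectively to the triples $(u,j,v)$ such that $(u,v)$ has pivot $\pi$ and $\rho_{\pi j}(u)\le\rho'_{\pi j}(v)$. They include all wanted triples with that pivot. Each of them has either $j\in J_{uv}$ or equal block numbers. Over all $\pi$, the latter happens at most $bn^2\lceil2n/b^2\rceil=O(n^3/b)$ times.

List the triangles by Proposition 1 and test each one. By (4), the total expected time is

$$\tilde O\big(b\,(nb^2)^{3-\gamma}+n^3/b+t\big)\subseteq\tilde O\big(b^7n^{3-8\delta}+n^3/b+t\big)=\tilde O(n^{3-\delta}+t).\qquad\square$$

### 3.2 Light sets and dense sets

The term $n^{3-\delta}$ is affordable only where many label sets are already known. We show that every family of sets has a part of this kind, or a part that is cheap to search directly.

**Definition 2.** *A $k$-family is a collection $\mathcal K$ of $k$-element subsets of $[c]$. The degree $\deg(T)$ of a set $T$ is the number of members of $\mathcal K$ containing $T$. The $m$-link $L_m(T)$ consists of the $m$-element sets $A$, disjoint from $T$, with $\deg(T\cup A)>0$.*

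**Definition 3.** *Let $d\ge1$ be an integer. A set $T$ of positive degree is*

- *light if $|T|=k-1$ and $\deg(T)\le d$;*
- *dense if $|T|=k+1-3m$ for an integer $m\ge1$, and $|L_m(T)|^{3-\delta}\le d\deg(T)$.*

*The pair $(k,d)$ is admissible if every non-empty $k$-family has a light set or a dense set.*

For $k=2$, admissibility follows from the usual separation of low and high degrees, which is also used in [2].

**Proposition 3.** *The pair $(2,d)$ is admissible if $d\ge2c^{1-\delta/2}$.*

*Proof.* Suppose that no set is light, and let $n=|L_1(\emptyset)|\le c$. Then $\deg(\emptyset)\ge nd/2$, so $d\deg(\emptyset)\ge nc^{2-\delta}\ge n^{3-\delta}$. Thus $\emptyset$ is dense. □

The next proposition is the key step. For large $k$, an arbitrarily small power of $c$ suffices. The reason is that, without dense sets, degrees would grow too fast as labels are deleted.

**Proposition 4.** *Let $r\ge1$ and $k=3^r-1$. The pair $(k,d)$ is admissible if*

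$$d\ \ge\ 2^{48/\delta}\,k\;c^{\,2(1+\delta/12)^{-r}}.\tag{6}$$

*Proof.* Suppose that a non-empty $k$-family $\mathcal K$ has neither a light set nor a dense set. For $0\le j\le k$, let $f(j)$ be the least positive degree of a set of size $k-j$. Thus $f(0)=1$ and $f(k)=|\mathcal K|\le c^k$.

Let $T$ have size $k-j$ and positive degree, and let $1\le m\le j$. Count the pairs $(E,A)$ with $T\subseteq E\in\mathcal K$, $A\subseteq E\setminus T$ and $|A|=m$. This gives

$$\binom jm\deg(T)=\sum_{A\in L_m(T)}\deg(T\cup A)\ \ge\ |L_m(T)|\,f(j-m).\tag{7}$$

*Initial growth.* Let $j\ge1$ and let $T$ attain $f(j)$. It is contained in a set $T'$ of size $k-1$ and positive degree. As $T'$ is not light, $|L_1(T)|\ge|L_1(T')|=\deg(T')>d$. So (7) with $m=1$ gives $f(j)\ge(d/k)f(j-1)$, and hence

$$f(j)\ge(d/k)^j.\tag{8}$$

*Faster growth.* Let $3\le 3m\le k+1$ and let $T$ attain $f(3m-1)$. Then $|T|=k+1-3m$. As $T$ is not dense, $|L_m(T)|\ge f(3m-1)^{1/(3-\delta)}$. So (7) gives

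$$2^{3m}f(3m-1)^{(2-\delta)/(3-\delta)}\ge f(2m-1).$$

Put $\psi(j)=\frac1j\log f(j-1)$ for $1\le j\le k+1$. Taking logarithms, we get

$$\psi(3m)\ge\frac{6-2\delta}{6-3\delta}\Big(\psi(2m)-\frac32\Big).$$

The fraction is at least $1+\delta/6$, and $(1+\delta/6)(1-\delta/16)\ge1+\delta/12$. Therefore

$$\psi(2m)\ge24/\delta\quad\Longrightarrow\quad\psi(3m)\ge(1+\delta/12)\,\psi(2m).\tag{9}$$

*Iteration.* Let $j_i=2^{r-i}3^i$ for $0\le i\le r$. Since $j_0\ge2$, (8) and (6) give

$$\psi(j_0)\ge\tfrac12\log(d/k)\ge24/\delta+(1+\delta/12)^{-r}\log c.$$

For $i<r$, the pair $(j_i,j_{i+1})$ has the form $(2m,3m)$. Applying (9) $r$ times yields $\psi(j_r)\ge\log c$. As $j_r=k+1$, this means $f(k)\ge c^{k+1}$, a contradiction. □

### 3.3 The extension algorithm

Let $U\subseteq[c]$, let $w_j\ge0$ for $j\in U$, and let $\Delta$ be a real number. For $S\subseteq U$, put

$$w(S)=\sum_{j\in S}w_j+\sum_{i,j\in S,\ i<j}\mu_{i,j}.$$

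Let $\mathcal H_j$ be the collection of $j$-element sets $S\subseteq U$ with $w(S)\le\Delta$. Algorithm 1 computes $\mathcal H_{k+1}$ from $\mathcal H_k$.

Searching a neighbourhood and then deleting it is a classical strategy in clique listing [4, 5]. The division of a set into three equal parts comes from Nešetřil and Poljak [13]. What is new here is that the size $m$ of the parts is chosen afresh at each step, and that Proposition 4 guarantees an affordable choice.

**Algorithm 1** Link Peeling Extension (LPE)

**Input:** $\mathcal H_k\neq\emptyset$, $w$, $\Delta$, and an admissible pair $(k,d)$
**Output:** $\mathcal H_{k+1}$

```
1: K ← H_k,  O ← ∅
2: while K ≠ ∅ do
3:     Choose a set T that is light or dense in K
4:     if T is light then
5:         Add to O all sets T ∪ {u,v} of weight ≤ Δ,
               with {u}, {v} distinct members of L_1(T)
6:     else                                      ▷ |T| = k+1−3m
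7:         Add to O all sets T ∪ A1 ∪ A2 ∪ A3 of weight ≤ Δ,
               with A1, A2, A3 pairwise disjoint members of L_m(T)
8:     Delete from K all members containing T
9: return O
```

*Degrees and links refer to the current family K. Line 7 uses Proposition 2.*

**Proposition 5.** *LPE returns $\mathcal H_{k+1}$ in expected time $O^*(d\,|\mathcal H_k|+|\mathcal H_{k+1}|)$.*

*Proof. Correctness.* By admissibility, line 3 is always possible. Each iteration deletes at least one member, and only members of $\mathcal H_{k+1}$ are output.

Conversely, let $S\in\mathcal H_{k+1}$. Since $w$ is monotone, all $k$-element subsets of $S$ are initially in $\mathcal K$. Consider the first iteration that deletes one of them. Its set $T$ is contained in $S$, and at its start every proper subset of $S$ has positive degree. If $T$ is light, both singletons of $S\setminus T$ are in $L_1(T)$. If $T$ is dense, any partition of $S\setminus T$ into three sets of size $m$ has all its parts in $L_m(T)$. Either way, $S$ is found.

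*Cost of the searches.* A light step tests at most $\deg(T)^2\le d\deg(T)$ sets.

For a dense step, let $\Delta'=\Delta-w(T)\ge0$. For $A,A'\in L_m(T)$, define

$$M_{AA'}=\begin{cases}w(T\cup A)-w(T)+\sum_{i\in A,\,j\in A'}\mu_{i,j}&\text{if }A\cap A'=\emptyset,\\ \Delta'+1&\text{otherwise.}\end{cases}$$

All entries are non-negative. So $M_{A_1A_2}+M_{A_2A_3}+M_{A_3A_1}$ exceeds $\Delta'$ when two of the sets meet. Otherwise it equals $w(T\cup A_1\cup A_2\cup A_3)-w(T)$. Proposition 2 with threshold $\Delta'$ thus lists exactly the triples required at line 7. If there are $t_T$ of them, the expected cost is

$$O^*\big(|L_m(T)|^{3-\delta}+t_T\big)\subseteq O^*\big(d\deg(T)+t_T\big).$$

Each iteration deletes $\deg(T)$ members, so these degrees sum to $|\mathcal H_k|$. No $T$ is chosen twice, and a set of size $k+1$ has at most $4^{k+1}$ ordered partitions $(T,A_1,A_2,A_3)$. Hence $\sum_Tt_T\le4^{k+1}|\mathcal H_{k+1}|$.

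*Bookkeeping.* Store all subsets of members of $\mathcal H_k$ in a balanced search tree. With each subset $T$, keep the list of initial members containing it, its current degree, and the current numbers $|L_m(T)|$. The tree has $O(c^k)$ keys, so an access costs $O^*(1)$.

Deleting a member changes $2^k$ degrees. A degree that reaches zero changes at most $2^k$ link sizes. We can therefore initialize and maintain the list of all light and dense sets in total time $O^*(|\mathcal H_k|)$.

When $T$ is chosen, one scan of its list gives its current link and the members to delete. These scans cost $O^*(|\mathcal H_k|)$ in total. A second search tree removes repeated outputs. □

## 4 Seed-and-Peel Conformal Prediction (SPCP): Constructing the whole prediction set

Two difficulties remain. LPE needs $k$ levels to start from, and the score is not monotone in the labels of $P$. One could fix $Y\cap P$ first and then search the first $k$ levels, but this may cost $c^k$ for each choice of $Y\cap P$. We proceed in the opposite order, so that this cost is shared.

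### 4.1 Definitions

**Definition 4.** *The forest $\mathcal F$ has node set $C$. Its roots are the conforming subsets of $P$. The parent of any other node $Y$ is obtained by deleting the largest label of $Y\cap V$.*

By Remark 1, the parent is conforming. The depth of $Y$ is $|Y\cap V|$, and its root is $Y\cap P$.

**Definition 5.** *The seeds are the nodes of depth at most $k$. For $Y\in C$, we denote by $\mathcal H_j(Y)$ the collection of sets $Y'\setminus Y$, where $Y'$ ranges over the descendants of $Y$ at distance $j$.*

*Remark 2.* Let $U$ be the set of labels $j$ such that $Y\cup\{j\}$ is a child of $Y$. Put

$$w_j=s(Y\cup\{j\})-s(Y)\ge0\quad(j\in U),\qquad\Delta=q-s(Y).\tag{10}$$

By (3), $w(S)=s(Y\cup S)-s(Y)$ for $S\subseteq U$. By Remark 1, every member of $\mathcal H_j(Y)$ is contained in $U$. Hence the families $\mathcal H_j(Y)$ are exactly the families $\mathcal H_j$ of Section 3.3 for these data.

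### 4.2 Construction of the seeds

**Proposition 6.** *For $k\ge2$, the levels $0,\dots,k$ of $\mathcal F$, with their scores, can be constructed in time $O^*(2^\tau(l_0+1)c^k+N)$.*

*Proof.* A smallest set $Z$ as in Definition 1 is a minimum vertex cover of the graph of penalized pairs in $P$. Branching on the two ends of an uncovered edge, with increasing depth limits, finds it in time $O(2^\tau c^2)$.

*Listing.* For each $Z'\subseteq Z$, compute $s(Z')$ and all sums $\sum_{j\in Z'}\mu_{i,j}$ in time $O(c^2)$. Then consider each of the $O(c^k)$ sets $A\subseteq V$ with $|A|\le k$. There is no interaction within $P\setminus Z$, so for $J\subseteq P\setminus Z$,

$$s(Z'\cup A\cup J)=s(Z'\cup A)+\sum_{i\in J}b_i,\qquad b_i=a_i+\sum_{j\in Z'\cup A}\mu_{i,j}.$$

The minimum over $J$ is attained by $Y^*=Z'\cup A\cup\{i\in P\setminus Z:b_i<0\}$. Computing $Y^*$ and its score, and sorting $P\setminus Z$ by increasing $|b_i|$, takes time $O^*(l_0+1)$.

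If $s(Y^*)>q$, the pair $(Z',A)$ gives no seed. Otherwise its seeds are obtained from $Y^*$ by flipping a set $E\subseteq P\setminus Z$ such that

$$\sum_{i\in E}|b_i|\le q-s(Y^*).$$

List these sets by depth-first search from $E=\emptyset$. At each $E$, try to add the indices following its last index, in sorted order, and stop at the first failure. Each set causes at most one failed test, so this takes constant amortized time per seed, including its score. Every seed is found once. Apart from the sets $Y^*$, each differs from an earlier seed by one flip.

*Grouping.* We must gather the seeds with the same $Y\cap P$ without reading $|P|$ coordinates for each. Represent the indicator vector of $Y\cap P$, padded with zeros, by the leaves of a complete binary tree. Build the whole tree for each $Y^*$. For each flip, copy one root-to-leaf path and share the other nodes. This creates $O^*(2^\tau(l_0+1)c^k+N)$ nodes.

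Name the nodes from the leaves upwards, following Karp, Miller and Rosenberg [7]. A leaf is named by its bit. On each higher level, radix sort the pairs of children's names and number the distinct pairs consecutively. Each level takes linear time. Two roots receive the same name exactly when they represent the same vector, so a last radix sort groups the seeds.

Within a group, a seed is identified by its set $A$ of at most $k$ labels. A search tree on these sets finds its parent in $\mathcal F$ in time $O^*(1)$. □

### 4.3 SPCP algorithm

**Algorithm 2** Seed-and-Peel Conformal Prediction (SPCP)

**Input:** $\hat y$, $\mu$, $q$, and an admissible pair $(k,d)$ with $k\ge2$
**Output:** $C$

```
1: Construct levels 0, ..., k of F                ▷ Proposition 6
2: ℓ ← 0
3: while level ℓ+k is not empty do
4:     for each node Y of level ℓ with H_k(Y) ≠ ∅ do
5:         H_{k+1}(Y) ← LPE(H_k(Y)), with w and Δ given by (10)
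6:         Insert Y ∪ S and its score in F, for each S ∈ H_{k+1}(Y)
7:     ℓ ← ℓ+1
8: return the nodes of F
```

*Each call of LPE handles only the last $k$ or $k+1$ labels of a set, however large the set is.*

**Proposition 7.** *SPCP returns $C$ in expected time $O^*(2^\tau(l_0+1)c^k+dN)$.*

*Proof.* Suppose that levels $0,\dots,\ell+k$ are complete. A node of level $\ell+k+1$ has a unique ancestor $Y$ at level $\ell$, and $\mathcal H_k(Y)\ne\emptyset$. By Remark 2 and Proposition 5, the call for $Y$ finds this node, and no other call does. By induction, all levels are constructed correctly. Once a level is empty, so are all later ones.

The families $\mathcal H_k(Y)$ are obtained by walking $k$ steps up from each node of level $\ell+k$. The weights (10) are read from the stored scores of the children of $Y$, at total cost $O(N)$. A new node $Y\cup S$ has score $s(Y)+w(S)$. Its parent is found by searching for $S\setminus\{\max S\}$ in $\mathcal H_k(Y)$. All this takes time $O^*(N)$.

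A node has at most one ancestor at any given distance. Hence $\sum_Y|\mathcal H_k(Y)|\le N$ and $\sum_Y|\mathcal H_{k+1}(Y)|\le N$. By Proposition 5, the calls of LPE take expected time $O^*(dN)$ in total. Proposition 6 accounts for line 1. □

*Proof of Theorem 1.* Let $\beta_0=\log_3(1+\delta/12)\in(0,1)$ and $k_1=6^{2/\beta_0}$. Fix $\beta\in(0,\beta_0/2]$ small enough that $k_1^{-\beta}\ge1-\delta/2$.

If $k<k_1$, run SPCP with the pair $(2,\lceil2c^{1-\delta/2}\rceil)$, which is admissible by Proposition 3. Since $1-\delta/2\le k^{-\beta}$, Proposition 7 gives the claim.

If $k\ge k_1$, let $r$ be the largest integer with $3^r-1\le k$, so that $3^r>k/3$. Run SPCP with $3^r-1$ in place of $k$ and the least $d$ allowed by Proposition 4. Then $d=O^*(c^\theta)$, where

$$\theta=2\cdot3^{-r\beta_0}\le6k^{-\beta_0}\le k^{-\beta_0/2}\le k^{-\beta}.$$

Proposition 7 again gives the claim. □

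## 5 Consequences and Limits

We first check that the gain over (2) could not come from a better analysis of PBECP.

**Proposition 8.** *For every fixed $r\ge1$, there are inputs with arbitrarily large $c$, $l_1=l_0=2$ and $N=\Theta(c^r)$ on which PBECP generates $\Omega(cN)$ vectors.*

*Proof.* Let $c=2+rg$ with $g$ even, $\hat y=(1,1,\frac12,\dots,\frac12)$, $\varphi(x)=x^2$ and $q=rg/4$. Divide the labels $3,\dots,c$ into $r$ consecutive groups of size $g$. Put $\mu_{i,j}=1$ for distinct labels of the same group, and $\mu_{i,j}=0$ otherwise. The conforming sets are those containing labels 1 and 2 and at most one label of each group. Thus $N=(g+1)^r$.

For every conforming $Y$ with $\max Y<c$, the pruning bound $Q$ of [12, Definition 6] equals $q$. PBECP therefore generates $Y\cup\{j\}$ for all $j>\max Y$. At least half of the conforming sets avoid the last $g/2$ labels, so at least $gN/4$ distinct vectors are generated. □

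For $r\ge K$, SPCP handles these inputs in expected time $O(c^\varepsilon N)$. The same method applies to graphs, where it needs no randomness.

**Corollary 2.** *For every $\varepsilon>0$ there is a constant $K$ such that the $N$ independent sets of any $n$-vertex graph can be listed deterministically in time $O(n^K+n^\varepsilon N)$, in the format of Section 2.2. The same holds for cliques.*

*Proof.* Take $\hat y_i=1/2$ for all $i$, let $\mu$ be the adjacency matrix, and put $q=s(\emptyset)$. Then $l_0=\tau=0$, and $C$ consists of the independent sets. In every dense step $\Delta'=0$, so the wanted triples are the triangles of the tripartite graph formed by the zero entries of $M$. Proposition 1 can then replace Proposition 2, which was the only source of randomness. For cliques, use the complement graph. □

Finally, a standard reduction shows that the factor $2^\tau$ cannot be made polynomial.

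**Proposition 9.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm computes $C$ exactly on all inputs in expected time polynomial in $c$ and $N$.*

*Proof.* Given a graph on $[c]$ and $m\in[c]$, take $\hat y_i=1$, $\varphi(x)=x^2$ and $q=c-m$. Put $\mu_{i,j}=c+1$ on edges and $0$ elsewhere. Then $C$ consists of the independent sets of size at least $m$.

Run the supposed algorithm for three times its time bound for $N=0$. If $C$ is empty, it returns the empty list with probability at least $2/3$, by Markov's inequality. Otherwise it never does. This decides Independent Set in randomized polynomial time. □

*Remark 3.* The gain is asymptotic and concerns large prediction sets. For small $N$, the additive term of Theorem 1 may exceed the bound (2). Running SPCP and PBECP alternately achieves the better of their running times, up to a constant factor. Because $\delta$ is small, our constants are very large, and we claim no practical speed-up.

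## 6 Conclusion

Pairwise label penalties do not force a cost linear in the number of labels for each conforming set. SPCP reduces this cost to $c^\varepsilon$ for any $\varepsilon>0$, with arbitrary non-negative real penalties. Conflicts among the predicted labels affect only an additive term. The main ingredient is that every family of sufficiently large sets of equal size has a light set or a dense set, even when the degree threshold is a small power of $c$.

Two questions remain open here: whether a fixed polynomial additive term is compatible with polylogarithmic time per label set, and whether Theorem 1 can be made deterministic for real penalties.
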